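# Learning how to rank across domains - tight bounds for the majority-voting model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Choromanski's majority-voting model, $n$ objects with a hidden global ranking are split into $k$ domains. His algorithm ranks each domain and answers queries across domains at random. We show how well those queries can be answered when a comparison is correct with probability $(1+\lambda)/2$ inside a domain and $(1+\mu)/2$ between domains. For all $\mu\le\min\{\lambda,1/2\}$ and all domain sizes up to $0.9n$, we determine the optimal error up to absolute constants.

For equal domains, constant $\lambda$ and $k^{1/4}n^{-3/4}\le\mu\le k^{-1/2}$, the error is $\Theta(\sqrt k/(\mu n))$ for the worst ranking and $\Theta((k/\mu)^{2/3}/n)$ for a random one. Noisy sorting gives only $O(1/(\mu^2n))$. These two lower bounds hold even if the domains and their internal orders are revealed. The matching algorithm knows $\lambda$, $\mu$ and the domains, and takes $O(n^2\log n)$ operations. The domains may also be hidden, provided that $\mu\le\lambda/100$ and each has at least $C\lambda^{-2}\log n$ objects, or $C\lambda^{-2}\sqrt{n\log n}$ for polynomial time.

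## 1 Introduction

### 1.1 Background

Pairwise preferences are seldom collected evenly. Objects of one category are compared often, and objects of different categories rarely. Choromanski [1] modeled this with a *majority-voting model*. The objects have a global groundtruth ranking and are divided into hidden *domains*. A pair inside a domain receives at least $M$ noisy votes, and any other pair receives at most $m$. The majorities form a *preference tournament*.

The algorithm *HeteroRanking* of [1] clusters this tournament and sorts each cluster. It answers a query about two objects from different clusters by tossing a coin. Accordingly, its ranking guarantee (Theorem 2 of [1]) draws only on queries inside domains.

Most pairs lie across domains, however, and their edges carry a little information. We ask how far the guarantee can be extended to them.

### 1.2 Our contribution - cross-domain queries

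Let $\lambda$ and $\mu$ be the biases of the edges inside and between domains. We prove lower bounds on the error of every cross-domain query, and we give an algorithm that matches them on average over the queries. The results cover unequal domains and weak biases inside domains (Section 4).

The table shows the error on a random cross-domain query. It assumes $k$ equal domains, constant $\lambda$, and $k^{1/4}n^{-3/4}\le\mu\le\min\{1/2,k^{-1/2}\}$. The domains and biases are known.

| | worst ranking | random ranking |
|---|---|---|
| query mechanism of [1] | $1/2$ | $1/2$ |
| noisy sorting [3] | $O(1/(\mu^2n))$ | $O(1/(\mu^2n))$ |
| scores inside domains [5] | no guarantee | $O(\sqrt{k/n})$ |
| **optimum (this paper)** | $\Theta(\sqrt k/(\mu n))$ | $\Theta((k/\mu)^{2/3}/n)$ |

For example, fix $k$ and let $\mu=n^{-1/2}$. The noisy sorting bound is then vacuous, while the optimal errors have orders $n^{-1/2}$ and $n^{-2/3}$. No number of additional votes inside domains improves these orders.

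The exponents have a simple informal explanation. Moving $b$ consecutive members of a domain past $r$ outsiders changes $br$ edges. This goes unnoticed when $\mu^2br\lesssim1$. An adversary can leave room for such moves everywhere with $b=r/k$, which gives $r=\sqrt k/\mu$. In a random ranking, the span of $b$ consecutive members fluctuates by only $k\sqrt b$. So $b=(r/k)^2$, which gives $r=(k/\mu)^{2/3}$.

### 1.3 Related work - noisy sorting and uneven comparisons

Noisy sorting was introduced by Braverman and Mossel [2]; see [4] for recent algorithms at constant noise. Mao, Weed and Rigollet [3] proved that the minimax number of inversions is $\Theta(\min\{n^2,n/\mu^2\})$ when all biases are at least $\mu$. Their upper bound applies to our model, but it gains nothing from the reliable edges inside domains.

Pananjady, Mao, Muthukumar, Wainwright and Courtade [5] studied noisy sorting on a fixed comparison graph and contrasted worst-case with random rankings. For random rankings they bound the error in terms of the degrees. They show that this bound is tight for two disjoint cliques, which corresponds to $\mu=0$ here. Our bounds cover the range between disjoint cliques and the homogeneous setting of [3].

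Kunisky, Spielman, Wein and Yu [6] found statistical and computational thresholds for one ranked community planted among unbiased edges. Their model has no ranking across communities.

For two perfectly sorted domains, a global ranking is a monotone path through a noisy matrix. In that case our worst-case rate is a discrete counterpart of classical rates for boundary estimation [7]. Inferring a random path from a different kind of noisy image is studied in [8].

We use several known ideas. The lower bounds rest on Le Cam's two-point inequality [9]. Rescoring only the undecided pairs with fresh data is the multistage method of [3]. Bounding a monotone function by neighboring averages is standard for confidence bands [10]. Splitting an edge into independent copies is a form of graph cloning [11]. Recognizing a domain from a dense pair of sets comes from [1].

The rest of the paper has the following parts:

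- Section 2 defines the model and the rates.
- Section 3 describes the algorithm.
- Section 4 states the lower and upper bounds.
- Section 5 lists the remaining questions.
- The Appendix contains the proofs.

## 2 The model

### 2.1 The majority-voting tournament

A set $V$ of $n$ objects is partitioned into domains $D_1,\dots,D_k$ of sizes $n_1,\dots,n_k$, where $k\ge2$. The groundtruth ranking is a bijection $\pi:V\to[n]$. Put $\theta_{uv}=\operatorname{sgn}(\pi(u)-\pi(v))$.

The tournament consists of signs $Y_{uv}=-Y_{vu}$, with $Y_{uu}=0$. Given $\pi$, the signs are independent over unordered pairs, and

$$\mathbb E Y_{uv}=\begin{cases}\lambda\theta_{uv}&\text{if }u,v\text{ lie in one domain},\\ \mu\theta_{uv}&\text{otherwise.}\end{cases}$$

Here $0<\mu\le\lambda\le1$. This is the model of [1, Section 2.2] with exactly $M$ and $m$ votes per pair and with ties broken at random. If a vote is correct with probability $(1+\gamma)/2$, then $\lambda=\Theta(\min\{1,\gamma\sqrt M\})$ and $\mu=\Theta(\min\{1,\gamma\sqrt m\})$.

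A *query* $\{u,v\}$ asks for $\theta_{uv}$. In the *worst case* ($\star=\mathrm w$), $\pi$ is arbitrary. In the *average case* ($\star=\mathrm a$), it is uniformly random.

### 2.2 The rates

Let $k_i=n/n_i$, so that $k_i=k$ for equal domains. Define

$$\rho_i^{\mathrm w}=\frac{\sqrt{k_i}}{\mu},\qquad \rho_i^{\mathrm a}=\min\Big\{\Big(\frac{k_i}{\mu}\Big)^{2/3},\sqrt{nk_i}\Big\},\qquad r_i^\star=\min\Big\{n,\ \frac1{\mu^2},\ \frac{k_i}{\lambda^2}+\rho_i^\star\Big\}.$$

Think of $r_i^\star$ as the error in the global position of a member of $D_i$. Its three terms correspond to guessing, placing each object separately, and sorting the domain before merging it with the rest.

The letters $c,C$ and the $O(\cdot)$ notation refer to positive absolute constants. We write $x_+=\max\{x,0\}$ and $z(S)=\sum_{u\in S}z_u$.

## 3 The Algorithm

A tournament has *bias* $\nu$ if its independent signs satisfy $\mathbb EY_{uv}=\nu\theta_{uv}$ on all pairs. The algorithm works through levels $L=L^*-1,\dots,0$, where $L^*=\lceil\log_2 2n\rceil$. For a large absolute constant $C_0$, put

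$$\lambda_L=2^{-L-2}\lambda,\qquad \mu_L=2^{-L-2}\mu,\qquad w_L=C_016^L\lambda^{-2},\qquad \tau_L=2^{L+11}.$$

A *band* $I$ assigns to each object an interval $[l_u,h_u]$, intended to contain $\pi(u)$.

A *pooling rule* $R$ turns estimated ranks $z\in\mathbb R^V$ into endpoints $R(z)=(l_u(z),h_u(z))_{u\in V}$. It has a family of disjoint *blocks* $S\subseteq V$. Each endpoint is either constant or of the form $\text{const}+\alpha z(S)$, with $\alpha\ge0$ and $S$ a block. For each block, the coefficients $\alpha$ over all $2n$ endpoints must sum to at most $2$.

**Algorithm 1 - MergeRanking**

*Input:* $Y$, $\lambda$, $\mu$, the domains, and $\star\in\{\mathrm w,\mathrm a\}$. *Output:* a ranking of $V$.

1. Split $Y$ into independent tournaments by Lemma 1. For each level $L$, produce one of bias $\lambda_L$ on each domain and one, $Y^L$, of bias $\mu_L$ on $V$.
2. For each domain, of size $s$, draw $a$ uniformly from $\{0,\dots,s\}$. Add $a$ dummy objects before the domain and $s-a$ after it, in a known order. Simulate their edges with the biases $\lambda_L$, and run *SortDomain* on these $2s$ objects.
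3. From the lists of level $L$, build the pooling rule $R_L$ defined in Lemma 6.
4. Return the output of *Refine*.

**Algorithm 2 - Score**

*Input:* a band and a tournament $Y$ of bias $\nu$ on $N$ objects.

1. Set $X_{uv}=1$ if $l_u>h_v$, and $X_{uv}=-1$ if $h_u<l_v$.
2. Call every other pair *open*, and set $X_{uv}=Y_{uv}/\nu$.
3. Return $z_u=\frac{N+1}2+\frac12\sum_{v\ne u}X_{uv}$.

**Algorithm 3 - SortDomain**

1. Let $\hat\pi_{L^*}$ be a uniformly random ranking.
2. For $L=L^*-1,\dots,0$, run *Score* with the band $\hat\pi_{L+1}\pm w_{L+1}$ and the tournament of bias $\lambda_L$. Let $\hat\pi_L$ sort the scores increasingly, breaking ties at random.

**Algorithm 4 - Refine**

1. Let $I^{L^*}$ assign $[1,n]$ to every object.
2. For $L=L^*-1,\dots,0$:
   - Compute $z$ by running *Score* on $I^{L+1}$ and $Y^L$.
   - For each block $S$ of $R_L$, let $d_S$ count the open pairs with exactly one end in $S$.
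   - Form $I^L$ from $R_L$, using $z(S)-\tau_L\sqrt{d_S}/\mu_L$ in lower endpoints and $z(S)+\tau_L\sqrt{d_S}/\mu_L$ in upper endpoints. Swap endpoints that come out reversed.
3. Sort the objects by their lower endpoints in $I^0$.

The random padding in *MergeRanking* has a specific purpose. A small error inside a domain is expensive if it occurs at a large gap of the global ranking. Padding makes the locations of these errors independent of the locations of the gaps.

## 4 Main theoretical results

Our main result is a lower bound for each individual query.

**Theorem 1.** *Let $\mu\le1/2$ and $\star\in\{\mathrm w,\mathrm a\}$. There is a distribution of $\pi$, uniform if $\star=\mathrm a$, with the following properties. They hold for every algorithm that knows the domains and the parameters, and for all $i$, $u\in D_i$ and $v\notin D_i$.*

1. *The query $\{u,v\}$ is answered incorrectly with probability at least $c\,r_i^\star/n$.*
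2. *If the true order inside every domain is also revealed, that probability is still at least $c\min\{n,\mu^{-2},\rho_i^\star\}/n$.*

*Part 2 also holds if the algorithm sees the individual votes, at most $m$ on each cross-domain pair, with $\mu$ defined as $\gamma\sqrt m\le1/2$.*

The next theorem gives the matching upper bound.

**Theorem 2.** *Given the domains, $\lambda$ and $\mu$, MergeRanking uses $O(n^2\log n)$ arithmetic operations. Its output inverts at most $C\sum_i n_ir_i^\star$ pairs in expectation. This holds for every $\pi$ when $\star=\mathrm w$, and for uniform $\pi$ when $\star=\mathrm a$.*

In [1] the domains are hidden. If they are large enough and the biases are well separated, this costs nothing.

**Theorem 3.** *Suppose that $\lambda$ and $\mu$ are known and $\mu\le\lambda/100$. If every $n_i\ge C\lambda^{-2}\log n$, then for every $\pi$ the domains can be recovered exactly from $Y$ with probability at least $1-n^{-2}$. If every $n_i\ge C\lambda^{-2}\sqrt{n\log n}$, this can be done in polynomial time.*

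**Corollary 1.** *Let $\mu\le1/2$ and let every $n_i\le0.9n$. With known parameters and domains, the optimal error probability on a uniformly random cross-domain query is*

$$\Theta\Big(\frac1{n^2}\sum_{i=1}^k n_ir_i^\star\Big)$$

*in both the worst and the average case. Under the assumptions of Theorem 3, the same is true with hidden domains.*

For instance, take equal known domains with $\lambda^2n/k\to\infty$. The optimal worst-case error then tends to zero exactly when $\mu^2n^2/k\to\infty$. Thus the number of cross-domain votes must be large compared with $k/\gamma^2$. Homogeneous noisy sorting needs it to be large compared with $n/\gamma^2$.

## 5 Conclusions and future work

Reliable rankings inside domains make weak comparisons between domains much more useful. In the range of the table in Section 1.2, the dependence on the weak bias improves from $\mu^{-2}$ to $\mu^{-1}$ in the worst case and to $\mu^{-2/3}$ on average. Neither exponent can be improved.

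Our algorithm needs known biases, common to all pairs of each type, and its constants are large. It would be useful to handle unknown biases that vary from pair to pair. We also leave open the best polynomial-time error for hidden domains of size far below $\sqrt n$. The low-degree bounds of [6] suggest that it can exceed the optimum.

## 6 Appendix

### 6.1 Tools

We use two standard inequalities.

*Hoeffding's inequality.* If $\xi$ is a centered sum of at most $d$ independent terms, each with range at most $R$, then $\mathbb P(|\xi|>tR\sqrt d)\le2e^{-2t^2}$.

*Le Cam's inequality* [9]. The *affinity* of two laws $P,Q$ is $\sum_x\sqrt{P(x)Q(x)}$. It is multiplicative over independent observations. The two error probabilities of any test between $P$ and $Q$ sum to at least half the squared affinity.

We also need a counting fact. For any numbers $a_u\ge0$,

$$\#\big\{\{u,v\}:u\ne v,\ |\pi(u)-\pi(v)|\le a_u+a_v\big\}\le4\sum_ua_u.\tag{1}$$

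To see this, charge each pair to the end $u$ with the larger $a_u$. At most $4a_u$ other objects lie within distance $2a_u$ of $u$.

**Lemma 1.** *A sign $Y$ of mean $\nu\theta$, with $\nu$ known and $\theta=\pm1$ unknown, can be turned into two independent signs of mean $\nu\theta/2$.*

*Proof.* Output $(y_1,y_2)$ with probability $\frac14\big(1+\frac{\nu^2}4y_1y_2+\frac12Y(y_1+y_2)\big)$. These four numbers are nonnegative and sum to one. Their expectations are $\frac14(1+\frac\nu2\theta y_1)(1+\frac\nu2\theta y_2)$. ∎

For step 1 of *MergeRanking*, split $Y$ once. Restrict the first copy to the domains. Lower the bias of the second copy to $\mu/2$ everywhere by random flips. Then split each copy repeatedly. Given $\pi$, all the resulting tournaments are independent.

### 6.2 Proof of Theorem 1

All the lower bounds come from one lemma. Suppose that, given $\pi$, the observations on different pairs are independent, and that the law on $\{u,v\}$ depends only on $\theta_{uv}$. Write the affinity of its two possible laws as $e^{-\omega_{uv}/2}$.

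An edge of bias $\nu\le1/2$ has $\omega_{uv}=-\log(1-\nu^2)\le2\nu^2$. At most $m$ individual votes, with $\gamma\le1/2$, give $\omega_{uv}\le2m\gamma^2$. A pair whose true order is revealed has $\omega_{uv}=\infty$.

Partition $V$ into *bundles*, each with a fixed internal order. Give each bundle $B$ an independent uniform position $x_B\in[0,1]$, and let $\pi$ list the bundles by position. Singleton bundles give the uniform ranking. We write $\omega(\cdot,\cdot)$ for the sum of $\omega_{uv}$ between two bundles or two families of bundles.

**Lemma 2.** *Let $\mathcal A$ be a family of $s$ bundles, and let $u\in B\in\mathcal A$ and $v\in B'\notin\mathcal A$. Let $0<\eta\le\ell\le1$ satisfy $s\eta^2\le\ell$. Put*

$$\Lambda=\omega(B,B')+\eta\,\omega(B,\mathcal A^c)+\eta\,\omega(\mathcal A,B')+\eta\ell\,\omega(\mathcal A,\mathcal A^c).$$

*Then every algorithm errs on $\{u,v\}$ with probability at least $\frac{\eta}{32}e^{-2-\Lambda}$.*

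*Proof.* Fix a window $W=[p,p+\ell]\subseteq[0,1]$ and let $\delta=\eta/(2\ell)\le1/2$. Define an increasing bijection of $[0,1]$ by

$$\phi(t)=t+\delta\min\{t-p,\ p+\ell-t\}\quad(t\in W),\qquad \phi(t)=t\quad(t\notin W).$$

Let $\Phi x$ be obtained from $x$ by applying $\phi$ to the coordinates in $\mathcal A$. The Jacobian of $\Phi$ is $J(x)=\prod_{A\in\mathcal A}\phi'(x_A)$.

The map $\Phi$ preserves the order within $\mathcal A$ and within $\mathcal A^c$. Up to null sets, it swaps $A\in\mathcal A$ with $A'\notin\mathcal A$ exactly when $x_A<x_{A'}<\phi(x_A)$. This event has probability $\int_0^1(\phi(t)-t)\,dt=\eta\ell/8$. Conditioned on either of the two coordinates, it has probability at most $\eta/4$.

Let $F$ be the event that $B$ and $B'$ are swapped. Let $\Omega(x)$ be the sum of $\omega$ over all swapped pairs, and let $e(x)$ be the error probability given $x$. For $x\in F$, the correct answers under $x$ and $\Phi x$ differ. By Le Cam's inequality,

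$$e(x)+e(\Phi x)\ge\tfrac12e^{-\Omega(x)}.$$

The sets $F$ and $\Phi F$ are disjoint. A change of variables and Jensen's inequality give

$$\int_{F\cup\Phi F}e=\int_F\big(e(x)+J(x)e(\Phi x)\big)\,dx\ge\frac12\int_Fe^{-|\log J|-\Omega}\ge\frac{\eta\ell}{16}\exp\Big(-\mathbb E\big[\,|\log J|+\Omega\ \big|\ F\big]\Big).$$

The event $F$ involves only $x_B$ and $x_{B'}$, so the other coordinates remain independent and uniform. The swap probabilities above therefore give $\mathbb E[\Omega\mid F]\le\Lambda$.

In $\log J$, the term of $B$ is at most $\log2$ in absolute value. Each other term has mean $\frac\ell2\log(1-\delta^2)$, whose absolute value is at most $\ell\delta^2$. Its second moment is at most $4\ell\delta^2$. Since $s\ell\delta^2\le1/4$,

$$\mathbb E\big[\,|\log J|\ \big|\ F\big]\le\log2+\tfrac14+1\le2.$$

Finally, take $\lfloor1/\ell\rfloor\ge1/(2\ell)$ windows with disjoint interiors. On $F\cup\Phi F$, the coordinate $x_B$ lies in the interior of the corresponding window. So these sets are disjoint, and summing over the windows proves the lemma. ∎

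*Proof of Theorem 1.* Every cross-domain pair has $\omega_{uv}\le2\mu^2$. We apply Lemma 2 three times. In the first two applications, $\mathcal A$ consists of all bundles of $D_i$. Then $\Lambda$ involves only cross-domain pairs, so the internal orders may be revealed.

**Moving a domain, worst case.** For each $j$, let

$$\eta_j=\frac{\min\{n,\mu^{-2},\rho_j^{\mathrm w}\}}n=\min\Big\{1,\frac1{\mu^2n},\frac1{\mu\sqrt{nn_j}}\Big\},\qquad b_j=\lceil n_j\eta_j\rceil\le\frac2\mu.$$

Cut $D_j$ into $\lceil n_j/b_j\rceil\le2/\eta_j$ bundles of size at most $b_j$. This distribution does not depend on the query.

Let $v\in D_j$, and take $\ell=\eta_i$ and $\eta=\eta_i/2$. Then $s\eta^2\le\ell$. Using $n_i\eta_i\le b_i\le1+n_i\eta_i$, we get

$$\Lambda\le2\mu^2b_ib_j+\mu^2\eta_ib_in+\mu^2\eta_in_ib_j+\mu^2\eta_i^2n_in\le8+2+4+1.$$

The error probability is therefore at least $c\eta_i$.

**Moving a domain, average case.** Use singleton bundles, so that $s=n_i$, and take

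$$\eta=\frac{\min\{n,\mu^{-2},\rho_i^{\mathrm a}\}}n=\min\Big\{\frac1{\mu^2n},\frac1{\sqrt{n_i}},\frac1{(\mu^2nn_i^2)^{1/3}}\Big\},\qquad \ell=\max\{\eta,n_i\eta^2\}\le1.$$

Then $\Lambda\le2\mu^2(1+\eta n+\eta\ell n_in)$ and $\mu^2\eta n\le1$.

If $\ell=n_i\eta^2$, then $\mu^2\eta\ell n_in=\mu^2nn_i^2\eta^3\le1$. Otherwise $\ell=\eta$ and $n_i\eta\le1$, so the same quantity is at most $\mu^2\eta n\le1$. Thus $\Lambda\le5$, and the error probability is at least $c\eta$. This proves part 2, including the version with individual votes.

**Moving one object.** Let $q_i=\min\{n,\mu^{-2},k_i/\lambda^2\}$. Since $r_i^\star\le q_i+\min\{n,\mu^{-2},\rho_i^\star\}$, it remains to obtain the bound $cq_i/n$.

If $\lambda\le1/2$, use singleton bundles, let $\mathcal A$ contain only $\{u\}$, and take $\eta=\ell=q_i/n$. We have $\omega(\mathcal A,\mathcal A^c)\le2\lambda^2n_i+2\mu^2n\le4/\eta$. Hence $\Lambda\le9$, as required.

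If $\lambda>1/2$, then $q_i\le4\min\{n,\mu^{-2},k_i\}\le4\min\{n,\mu^{-2},\rho_i^\star\}$. The last step holds because each expression defining $\rho_i^\star$ is a weighted geometric mean of $n$, $\mu^{-2}$ and $k_i$. So part 2 already gives the bound.

This proves part 1 for the uniform distribution. In the worst case, use an equal mixture of the bundled and uniform distributions. ∎

### 6.3 Proof of Theorem 2

We measure a band by its *size* and its *excess*:

$$\operatorname{sz}(I)=\sum_u\big(|l_u-\pi(u)|+|h_u-\pi(u)|\big),\qquad \operatorname{ex}(I)=\sum_u\big((l_u-\pi(u))_++(\pi(u)-h_u)_+\big).$$

The same formulas apply to reversed endpoints. Swapping such endpoints preserves the size and does not increase the excess.

**Lemma 3.** *Fix $\pi$ and a band $I$, and run Score on a tournament of bias $\nu$.*

1. *At most $4\operatorname{sz}(I)$ pairs are open.*
2. *$\sum_u|\mathbb Ez_u-\pi(u)|\le8\operatorname{ex}(I)$.*
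3. *If at most $d$ open pairs have exactly one end in $S$, then for all $\tau\ge0$,*
$$\mathbb E\big(|z(S)-\mathbb Ez(S)|-\tau\sqrt d/\nu\big)_+\le2e^{-2\tau^2}\sqrt d/\nu.$$

*Proof.* The intervals of an open pair intersect. So $|\pi(u)-\pi(v)|$ is at most the sum of the contributions of $u$ and $v$ to the size, and (1) gives part 1.

For part 2, note that $\pi(u)=\frac{N+1}2+\frac12\sum_v\theta_{uv}$. We have $\mathbb EX_{uv}=\theta_{uv}$ unless the band orders the pair wrongly, say $h_u<l_v$ and $\pi(u)>\pi(v)$. In that case

$$\pi(u)-\pi(v)\le(\pi(u)-h_u)_++(l_v-\pi(v))_+.$$

By (1), there are at most $4\operatorname{ex}(I)$ such pairs. Each changes two coordinates of $\mathbb Ez$ by one.

For part 3, the pairs inside $S$ cancel in $z(S)$. At most $d$ independent terms of range $1/\nu$ remain. Integrating Hoeffding's bound over $t\ge\tau$ gives the claim. ∎

Next we analyze the sorting of one padded domain.

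**Lemma 4.** *If SortDomain is run on $N\le2n$ objects with true ranking $\pi$, then*

$$E_L:=\mathbb E\sum_u\big(|\hat\pi_L(u)-\pi(u)|-w_L\big)_+\le32^{-L}N/\lambda^2.$$

*The law of $\pi\circ\hat\pi_L^{-1}$ does not depend on $\pi$.*

*Proof.* The second claim holds because the procedure treats all objects symmetrically. For the first, we use downward induction. We have $E_{L^*}=0$ because $w_{L^*}\ge N$.

Let $z$ be the scores at level $L$, and put $\psi(t)=(|t|-w_L/2)_+$. Matching two sets of reals in increasing order minimizes any convex cost of the differences. Hence $\sum_u\psi(z_u-\hat\pi_L(u))\le\sum_u\psi(z_u-\pi(u))$. The triangle inequality then gives $E_L\le2\,\mathbb E\sum_u\psi(z_u-\pi(u))$.

Each object lies in at most $d=4w_{L+1}$ open pairs, and $\sqrt d/\lambda_L=32\sqrt{C_0}\,8^L/\lambda^2$. So $w_L/2=\tau\sqrt d/\lambda_L$ for $\tau=\sqrt{C_0}\,2^L/64$. The expected excess of the input band is $E_{L+1}$. Applying Lemma 3 conditionally on the earlier levels yields

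$$E_L\le16E_{L+1}+128\sqrt{C_0}\,8^Le^{-C_04^L/2048}\,N/\lambda^2.$$

The first term is at most $\frac12 32^{-L}N/\lambda^2$ by induction. If $C_0$ is large enough, so is the second, for every $L\ge0$. ∎

The next lemma reduces the theorem to finding pooling rules with few blocks that work well on the *true* ranks. Put $K=512$.

**Lemma 5.** *Let $\Delta\ge1$. Suppose that, given $\pi$, the rules are independent of the tournaments $Y^L$. Suppose also that each $R_L$ has at most $\mu^2\Delta$ blocks and satisfies*

$$\mathbb E\operatorname{sz}(R_L(\pi))\le K^L\Delta,\qquad \mathbb E\operatorname{ex}(R_L(\pi))\le32^{-L}\Delta.$$

*Then the output of Refine has $O(\Delta)$ inversions in expectation. The ranking $\pi$ may be fixed or random.*

*Proof.* Let $s_L=\mathbb E\operatorname{sz}(I^L)$ and $e_L=\mathbb E\operatorname{ex}(I^L)$. We show by downward induction that

$$s_L\le\tau_0^4K^L\Delta,\qquad e_L\le4\cdot32^{-L}\Delta.\tag{2}$$

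At level $L^*$, the size is at most $n^2$ and the excess is zero, so (2) holds.

At level $L$, put $\Sigma=\sum_S\sqrt{d_S}/\mu_L$. The blocks are disjoint, so Lemma 3 gives $\sum_Sd_S\le8\operatorname{sz}(I^{L+1})$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\Sigma\le2^{L+2}\sqrt{8\Delta s_{L+1}}\le256\,\tau_0^2\,64^L\Delta.$$

Before swapping, a nonconstant endpoint of $I^L$ differs from the corresponding endpoint of $R_L(\pi)$ by

$$\alpha\big(z(S)-\pi(S)\mp\tau_L\sqrt{d_S}/\mu_L\big),$$

with the minus sign for lower endpoints. The coefficients $\alpha$ of each block sum to at most $2$. Condition on $\pi$, the rules and the earlier levels. Apply parts 2 and 3 of Lemma 3, using $\tau=0$ for the size and $\tau=\tau_L$ for the excess. This gives

$$s_L\le K^L\Delta+16e_{L+1}+2(\tau_L+2)\,\mathbb E\Sigma\le(3+1024\tau_0^3)K^L\Delta,$$

$$e_L\le32^{-L}\Delta+16e_{L+1}+4e^{-2\tau_L^2}\,\mathbb E\Sigma\le\big(3+1024\tau_0^2\,2048^Le^{-2\tau_0^24^L}\big)32^{-L}\Delta.$$

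Since $\tau_0=2^{11}$, these bounds imply (2).

A pair inverted by the final sort satisfies $|\pi(u)-\pi(v)|\le|l_u-\pi(u)|+|l_v-\pi(v)|$. By (1), the expected number of such pairs is at most $4s_0$. ∎

It remains to construct the rules, one domain at a time.

**Lemma 6.** *Let $s=n_i$ and $r=r_i^\star$. From the padded list of level $L$, one can build a pooling rule on $D_i$ with $O(\mu^2sr)$ blocks. Evaluated at $\pi$, it has expected size $O(K^Lsr)$ and expected excess $O(32^{-L}sr)$. Here $\pi$ is arbitrary for $\star=\mathrm w$ and uniform for $\star=\mathrm a$.*

*Proof.* If $r=n$, use the constant intervals $[1,n]$ and no blocks. If $r=\mu^{-2}$, use singleton blocks and $l_u(z)=h_u(z)=z_u$. From now on, assume $r=k_i/\lambda^2+\rho\le n$, where $\rho=\rho_i^\star$.

**Notation.** Put $w=w_L$ and $\kappa=(n+1)/(s+1)\le k_i$. For $t\in[2s]$, let $\sigma(t)$ be the true position, within the padded domain, of the object listed at position $t$. For other integers, put $\sigma(t)=t$. By Lemma 4, $\sigma$, $a$ and $\pi$ are mutually independent. With $\beta_t=(|\sigma(t)-t|-w)_+$, the same lemma gives

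$$\mathbb E\sum_t\beta_t\le2\cdot32^{-L}s/\lambda^2,\qquad\text{and so}\qquad \kappa\,\mathbb E\sum_t\beta_t\le2\cdot32^{-L}sr.\tag{3}$$

Also, $\kappa w=O(16^Lr)$.

Let $y(1)<\dots<y(s)$ be the global ranks of the members of $D_i$, and put $y(j)=\kappa j$ for all other integers $j$. The function $y$ is increasing, with $y(0)=0$ and $y(s+1)=n+1$. Define

$$f(t)=y(\sigma(t)-a).$$

If position $t$ holds a real object $u$, then $f(t)=\pi(u)$. Otherwise the algorithm knows $f(t)$. Let $f_z(t)=z_u$ in the first case and $f_z(t)=f(t)$ in the second.

For an integer $b\ge1$, let $Q_q=\{qb+1,\dots,qb+b\}$, where $q\in\mathbb Z$. The blocks are the nonempty sets of real objects occupying these segments. There are at most $2s/b+1$ of them. The mean $\bar f_z(q)$ of $f_z$ over $Q_q$ is either a known constant or a known constant plus $z(S)/b$ for one block $S$.

We bound the size and the excess by summing over all $t\in[2s]$. Including the dummies only adds nonnegative terms.

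**Worst case.** Take $b=\lceil\rho/k_i\rceil$, so that $\kappa b\le r$. Since $\mu^2s\rho=sk_i/\rho=n/\rho\ge1$, there are at most $3\mu^2s\rho$ blocks. Let $g=\lceil2w/b\rceil+1$, and give position $t\in Q_q$ the endpoints

$$l(z)=\bar f_z(q-g),\qquad h(z)=\bar f_z(q+g).$$

Each block is used by at most $2b$ endpoints, each with coefficient $1/b$. So this is a pooling rule.

For every integer $j$, averaging over the padding gives

$$\mathbb E_a\big[y(j+1-a)-y(j-a)\big]=\frac{y(j+1)-y(j-s)}{s+1}\le2\kappa.$$

Indeed, the numerator is a sum of $s+1$ consecutive gaps of $y$. Those between indices $0$ and $s+1$ total at most $n+1$, and each of the others equals $\kappa$. Since $a$ is independent of $\sigma$, it follows that

$$\mathbb E\big[(f(t)-f(t'))_+\ \big|\ \sigma\big]\le2\kappa\,(\sigma(t)-\sigma(t'))_+.\tag{4}$$

For $t\in Q_q$ and $t'\in Q_{q+g}$, we have $2w\le t'-t\le2w+3b$. Hence

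$$(\sigma(t)-\sigma(t'))_+\le\beta_t+\beta_{t'},\qquad |\sigma(t)-\sigma(t')|\le4w+3b+\beta_t+\beta_{t'}.$$

The lower endpoints satisfy the symmetric bounds. Apply (4), average over $t'$ and sum over $t$. Each $\beta_{t'}$ receives total weight at most one on each side, so

$$\mathbb E\operatorname{ex}\le8\kappa\,\mathbb E\sum_t\beta_t,\qquad \mathbb E\operatorname{sz}\le8\kappa s(4w+3b)+8\kappa\,\mathbb E\sum_t\beta_t.$$

By (3), these are the required bounds.

**Average case.** Now $\{y(1),\dots,y(s)\}$ is a uniform $s$-subset of $[n]$. Its $s+1$ gaps are exchangeable, with mean $\kappa$ and variance

$$\frac{s(n+1)(n-s)}{(s+1)^2(s+2)}\le\kappa^2.$$

Their sum is constant, so their covariances are nonpositive. The function $G(j)=y(j)-\kappa j$ vanishes outside $[s]$. Therefore, for all integers $j,j'$,

$$\mathbb E(G(j)-G(j'))^2\le\kappa^2|j-j'|,\qquad \mathbb EG(j)^2\le\kappa^2s.\tag{5}$$

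We define a center $c_t(z)$ for each position.

Suppose first that $\rho=(k_i/\mu)^{2/3}\le\sqrt{nk_i}$. Take $b=\lceil\rho^2/k_i^2\rceil$, so that $\kappa^2b\le r^2$. Since $\mu^2s\rho=sk_i^2/\rho^2\ge1$, there are again at most $3\mu^2s\rho$ blocks. For $t\in Q_q$, put

$$c_t(z)=\frac1b\sum_{t'\in Q_q}\big(f_z(t')+\kappa(t-t')\big).$$

Let $\bar\beta_t$ be the mean of $\beta_{t'}$ over $t'\in Q_q$. Let $\Gamma_t$ be the mean of $|G(\sigma(t)-a)-G(\sigma(t')-a)|$ over the same set. From $f(t)=\kappa(\sigma(t)-a)+G(\sigma(t)-a)$, we get

$$|f(t)-c_t(\pi)|\le2\kappa w+\kappa(\beta_t+\bar\beta_t)+\Gamma_t.\tag{6}$$

By (5) and independence, $\mathbb E\Gamma_t^2\le\kappa^2\,\mathbb E(b+2w+\beta_t+\bar\beta_t)$. Also $\sum_t\bar\beta_t\le\sum_t\beta_t$ and $\kappa^2/\lambda^2\le r^2$. So (3) gives

$$\sum_{t\in[2s]}\mathbb E\Gamma_t^2=O(16^Lsr^2).\tag{7}$$

Suppose instead that $\rho=\sqrt{nk_i}$. Use no blocks, and put $c_t=\kappa(t-a)$, $\bar\beta_t=0$ and $\Gamma_t=|G(\sigma(t)-a)|$. Then (6) still holds. So does (7), by (5) and $\kappa^2s\le\rho^2$.

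In both cases, give position $t$ the endpoints

$$c_t(z)\pm(2\kappa w+K^Lr).$$

Each block has total coefficient at most $2$. By (6), the excess at $t$ is at most

$$\kappa(\beta_t+\bar\beta_t)+(\Gamma_t-K^Lr)_+\le\kappa(\beta_t+\bar\beta_t)+\frac{\Gamma_t^2}{K^Lr}.$$

Since $16/K=1/32$, (3) and (7) bound the expected total excess by $O(32^{-L}sr)$. The size is the total length of the intervals plus twice the excess. Its expectation is therefore $O(K^Lsr)$. ∎

*Proof of Theorem 2.* Let $R_L$ be the union of the rules of Lemma 6 over all domains. These rules use only private randomness and the tournaments of bias $\lambda_L$. Given $\pi$, they are thus independent of all the $Y^L$. Apply Lemma 5 with $\Delta=C\sum_in_ir_i^\star$. The running time is bounded in Section 6.6. ∎

### 6.4 Proof of Theorem 3

**Domains of size at least $C\lambda^{-2}\log n$.** Let $w=\lceil C_1\lambda^{-2}\log n\rceil$ for a large constant $C_1$, and choose $C$ so that every $n_i\ge8w$. Assign each object independently and uniformly to one of two parts $V_1,V_2$. Write $Y(X,Z)=\sum_{x\in X,z\in Z}Y_{xz}$.

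By Hoeffding's inequality and a union bound, both of the following hold with probability at least $1-n^{-3}$:

- Every domain has at least $2w$ objects in each part.
- All disjoint $w$-sets $X,Z$ inside one part satisfy $|Y(X,Z)-\mathbb EY(X,Z)|\le\lambda w^2/200$.

For the second item, there are at most $n^{2w}$ pairs of sets, and each fails with probability at most $2e^{-c\lambda^2w^2}$. Assume that both items hold.

Call such a pair $(X,Z)$ *dense* if $Y(X,Z)\ge0.995\lambda w^2$. Any $2w$ objects of one domain in one part form a dense pair when split at their true median.

Conversely, a dense pair has $\mathbb EY(X,Z)\ge0.99\lambda w^2$. Since $\mu\le\lambda/100$, at least a $0.98$ fraction of the pairs $(x,z)\in X\times Z$ lie in a common domain and have $\pi(x)>\pi(z)$. Hence a single domain $D$ contains at least a $0.98$ fraction of both $X$ and $Z$.

Consider an object $u$ in the other part. If $u\notin D$, then $|\mathbb EY(u,X)|$ and $|\mathbb EY(u,Z)|$ are both at most $0.03\lambda w$.

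Now let $u\in D$. Let $\alpha$ be the fraction of $x\in X$ with $\pi(x)<\pi(u)$, and let $\alpha'$ be the fraction of $z\in Z$ with $\pi(z)>\pi(u)$. Then $\alpha\alpha'\le0.02$, so one of them is at most $0.15$. In the corresponding set, at least $0.83w$ objects belong to $D$ and lie on the same side of $u$. The corresponding expectation has absolute value at least $0.66\lambda w$.

We say that $u$ is *attached* to $(X,Z)$ if $\max\{|Y(u,X)|,|Y(u,Z)|\}\ge\lambda w/3$. Repeat the following steps until no objects remain.

1. Find the lexicographically first dense pair among the remaining objects of $V_1$. Collect the objects of $V_2$ attached to it.
2. Find the first dense pair in the collected set. Collect the objects of $V_1$ attached to it.
3. Output the union of the two collected sets as a domain, and remove it.

Compare this with an ideal run, in which attachment is replaced by membership in the domain $D$ of the pair. The ideal run recovers all domains. Its pairs depend only on edges inside the parts, while the attachment tests use only edges between the parts. By Hoeffding's inequality, each of its at most $2n^2$ tests disagrees with membership with probability at most $4e^{-c\lambda^2w}$. For large $C_1$, the total failure probability is at most $n^{-2}$.

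**Domains of size at least $C\lambda^{-2}\sqrt{n\log n}$.** Let $U$ be a fixed union of domains, the largest of which has size $s$. For distinct $u,v\in U$, compute

$$H_{uv}=\sum_{x\in U}Y_{ux}Y_{vx}+\mu\Big|\sum_{x\in U}(Y_{ux}-Y_{vx})\Big|-\mu^2|U|.$$

By Hoeffding's inequality, with probability at least $1-n^{-3}$, replacing $Y$ by $\mathbb EY$ changes every $H_{uv}$ by $O(\sqrt{n\log n})$. For large $C$, this is at most $0.01\lambda^2s$.

Write $\mathbb EY=\mu\theta+(\lambda-\mu)\theta^\circ$, where $\theta^\circ$ equals $\theta$ inside domains and is zero elsewhere. If $u$ and $v$ are at distance $g$ in the true order of $U$, then

$$\sum_{x\in U}\theta_{ux}\theta_{vx}=|U|-2g,\qquad \Big|\sum_{x\in U}(\theta_{ux}-\theta_{vx})\Big|=2g.$$

So the contributions of $\mu\theta$ alone cancel against $-\mu^2|U|$. Each row of $\theta^\circ$ has at most $s$ nonzero entries, so the mixed terms total at most $4\mu\lambda s$. Consequently,

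$$\Big|H_{uv}-(\lambda-\mu)^2\sum_{x\in U}\theta^\circ_{ux}\theta^\circ_{vx}\Big|\le0.05\lambda^2s.$$

The last sum is always at most $s$. It is zero for objects of different domains, and it equals $s-2$ for consecutive objects of a largest domain. For large $C$, we obtain:

- $H_{uv}\le1.05\lambda^2s$ for all pairs;
- $H_{uv}\le0.05\lambda^2s$ for cross-domain pairs;
- $H_{uv}\ge0.92\lambda^2s$ for consecutive objects of a largest domain.

Join $u$ and $v$ if $H_{uv}\ge\frac12\max H$. Every component of this graph lies inside a domain, and every largest domain is connected. So the largest components are exactly the largest domains of $U$.

Start with $U=V$, remove all largest components, and repeat. A successful run visits a deterministic sequence of at most $n$ sets. A union bound over them completes the proof. ∎

### 6.5 Proof of Corollary 1

Since every $n_i\le0.9n$, there are $\Theta(n^2)$ cross-domain pairs. By Theorem 1, the expected number answered incorrectly is at least

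$$\frac12\sum_in_i(n-n_i)\frac{c\,r_i^\star}{n}\ge\frac c{20}\sum_in_ir_i^\star.$$

In the worst case, some ranking is at least as bad as the average under the distribution of Theorem 1. Theorem 2 gives the matching upper bound.

For hidden domains, run *MergeRanking* with the partition from Theorem 3. Its output agrees with that of the run on the true partition, except with probability at most $n^{-2}$. This adds at most one inversion in expectation. ∎

### 6.6 Time complexity of the algorithms

There are $O(\log n)$ levels. At each level, splitting the edges and running *Score* on $V$ take $O(n^2)$ operations. The padded domains take $O(\sum_in_i^2)=O(n^2)$ operations in total. All the numbers $d_S$ are found in one pass over the pairs. Thus *MergeRanking* takes $O(n^2\log n)$ operations.

The first procedure of Section 6.4 takes time $n^{O(\lambda^{-2}\log n)}$. The second takes $O(n^4)$ operations.
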